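# The Price of Sparsity for Stochastic Splitting Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonergodic rates for the alternating direction method of multipliers (ADMM) are sought because averaging can spoil sparsity and low rank. We determine what accuracy is compatible with such structure. We minimize a smooth convex expectation plus an $L^1$ or nuclear norm penalty over a bounded convex set that is accessed through projections. The solution has support measure or rank at most $s$, and the output is allowed size $k\ge 2s$. For arbitrary randomized algorithms with $K$ projections and $N\ge K$ stochastic gradients, we prove upper and lower bounds that match in $K,N,s,k$ and the strict complementarity margin. When $N\ge K^2$, no margin is assumed, and the other constants are fixed, the minimax error has order $K^{-2}+K^{-1}\sqrt{s/k}$ in the strongly convex case and $K^{-1}+\sqrt{s/k}$ in the general convex case. The rates obtained by Deng, Song, Wang, and Yang therefore require outputs of size of order $K^2s$ in the worst case. The lower bounds hold in $L^2(D)$ for $k\le |D|/8$. For large matrices and $k\gtrsim\ln^2K$, they hold even when the solution has rank two. A separate lower bound covers known box constraints.

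## 1. Introduction

This paper concerns the problem

$$
\min_{u\in U_{ad}}\ \Psi(u):=f(u)+g(u),\qquad f(u)=\mathbb E[F(u,\xi)],\qquad g(u)=\beta\|u\|_1, \tag{1.1}
$$

where $U_{ad}$ is a closed convex subset of a Hilbert space $U$, the functional $f$ is smooth and convex, and $\beta>0$. Two settings are treated together.

* **(S)** $U=L^2(D)$ for a bounded domain $D$ of measure $V=|D|$. Here $\|u\|_1$ is the $L^1$ norm, and $|u|_0$ is the measure of $\{u\ne0\}$.
* **(M)** $U=\mathbb R^{V\times V}$ with the Frobenius norm. Here $\|u\|_1$ is the nuclear norm, and $|u|_0$ is the rank.

We call $|u|_0$ the *size* of $u$. In both settings $g$ is Lipschitz continuous with constant $\Lambda=\beta\sqrt V$.

### 1.1. Motivation

Deng, Song, Wang, and Yang [4] split (1.1) as $f(u)+g(z)$ subject to $u=z$ and apply a stochastic ADMM with growing batches. After $K$ iterations, their bounds on the expected objective error and on $\mathbb E\|u_K-z_K\|$ are $O(K^{-2})$ for strongly convex $f$ and $O(K^{-1})$ for convex $f$. They emphasize that these rates are nonergodic, since averaging may destroy sparsity or low rank. The same concern motivates the ADMM of Li and Lin [10].

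These rates say nothing about the size of the output. Indeed, the iterate $z_K$ of [4] is a convex combination of all earlier proximal points. It is natural to ask whether a better method could keep the rates and also guarantee an output whose size is comparable to that of the solution. Such an output exists, namely the solution itself. We show that in the worst case no method can find one at these rates.

### 1.2. Algorithmic framework

An *algorithm* knows $g$ and all numerical parameters of the problem class. It may request at most $K$ projections onto $U_{ad}$ and at most $N$ stochastic gradients $\nabla F(x,\xi)$, each with a fresh independent sample. Its queries and its output $(u,z)$ are arbitrary measurable functions of the previous answers and a random seed. Computations involving only $g$, including proximal steps, are free. The algorithm has *budget* $k$ if it always returns $|z|_0\le k$.

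With $u^*$ the solution, we measure accuracy by

$$
\operatorname{Err}(u,z)=f(u)+g(z)-\Psi(u^*)+2\Lambda\|u-z\|\qquad(u\in U_{ad}),
$$

and set $\operatorname{Err}=\infty$ for $u\notin U_{ad}$. This is the combination estimated in [4]. The Lipschitz continuity of $g$ gives

$$
\operatorname{Err}(u,z)\ \ge\ \Psi(u)-\Psi(u^*)+\Lambda\|u-z\|. \tag{1.2}
$$

The method of [4] belongs to this framework. Its batch sizes have summable reciprocals, so it uses $N\gtrsim K^2$ samples by the Cauchy–Schwarz inequality.

### 1.3. Related works

Oracle lower bounds go back to Nemirovski and Yudin [11]. Bounds for splitting, proximal and primal-dual methods appear in [10, 14, 17], and Agarwal et al. [1] treat stochastic problems with sparse minimizers. None of these bounds restricts the size of the output.

Trade-offs between accuracy and sparsity are classical for greedy and conditional gradient methods [9, 15]. The standard obstruction there is a dense minimizer that no sparse point approximates well. Hard thresholding methods compete with a sparse vector after enlarging the support by a factor depending on the condition number [3]. Known barriers for sparse regression rest on complexity assumptions [6] or concern a class of estimators [19]. Active set identification, studied for example in [5], concerns the eventual behavior of particular methods on a fixed problem.

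The closest recent work is by Garber [7], who proves lower bounds for problems with sparse solutions when the *oracle* performs only sparse projections. Here the projections are exact and only the *output* is restricted. We are not aware of an earlier determination of the minimax error in this model.

Our proofs borrow three devices. Hiding a chain of random directions behind small slacks follows Woodworth and Srebro [17]. Rarely informative stochastic gradients are standard; see [2]. The upper bound combines an accelerated linearized ADMM [13, 18] with reweighting outside an estimated support, as in [16]. The new ingredient is a thin tube attached to the end of the chain. Its visible end is far from all sparse points, while its hidden end holds the sparse solution.

### 1.4. Our goals

Let $f$ be $\alpha$-strongly convex, with $\alpha\ge0$, and have an $L$-Lipschitz gradient. Let the gradient variance be at most $\varrho^2$, let $U_{ad}$ lie in the ball of radius $R$, and let $\gamma\ge0$ be the strict complementarity margin. With the convention $x/0=\infty$, put

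$$
\Delta=\frac{\Lambda}{K}+\frac{\varrho}{\sqrt N},\qquad
\delta=\min\Big\{R,\frac{\Delta}{\alpha}\Big\},\qquad
\Phi=\Delta\delta+\frac{\Lambda\delta}{\sqrt k}\min\Big\{\sqrt s,\frac{\Delta}{\gamma}\Big\}. \tag{1.3}
$$

Our main goal is to prove that, under Assumptions 2.1–2.3 below,

$$
c\,\Phi\ \le\ \inf_{\text{algorithms with budget }k}\ \sup_{\text{problems}}\ \mathbb E\operatorname{Err}(u,z)\ \le\ C\Big(1+\frac{LR}{\Lambda}\Big)^2\Phi. \tag{1.4}
$$

Throughout, $c$ and $C$ denote positive absolute constants.

The first term of $\Phi$ is needed even without a budget. Thus both exponents of $K$ in [4] are optimal among randomized algorithms, already for the fixed penalty $\beta\|\cdot\|_1$. The second term is the price of structure. For $\gamma=0$, $N\ge K^2$ and bounded $k/s$, it costs exactly one power of $K$.

The hard sets behind (1.4) are not boxes. Our second goal is a lower bound for a known box, which is the admissible set in the application of [4].

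### 1.5. Organization

Section 2 proves the two inequalities in (1.4). Section 3 draws consequences for nonergodic rates and treats box constraints. Section 4 concludes.

## 2. Complexity analysis

### 2.1. Preliminaries

Let $\sigma_u:(0,V)\to[0,\infty)$ be the nonincreasing rearrangement of $|u|$ in (S), and the step function of the ordered singular values in (M). Then

$$
\|u\|^2=\int\sigma_u^2,\qquad \|u\|_1=\int\sigma_u,\qquad \langle u,v\rangle\le\int\sigma_u\sigma_v .
$$

The last relation is the Hardy–Littlewood inequality in (S) and von Neumann's trace inequality in (M). Moreover, $\zeta\in\partial g(u)$ if and only if $\sigma_\zeta\le\beta$ and $\langle\zeta,u\rangle=g(u)$.

Let $H_ku$ retain the values of $u$ on a set of measure $k$ where $|u|$ is largest, or the $k$ leading terms of its singular value decomposition. It is a best approximation of $u$ of size at most $k$, in both $\|\cdot\|$ and $\|\cdot\|_1$. In (M) this is the Eckart–Young–Mirsky theorem. We write $P_C$ for the projection onto a closed convex set $C$.

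Fix $L,R>0$, $\alpha\in[0,L]$, $\varrho\ge0$ and $\gamma\in[0,\beta/2]$. The class $\mathcal P$ consists of the problems (1.1) satisfying the next two assumptions.

**Assumption 2.1.** The set $U_{ad}$ is nonempty, closed, convex and contained in $\{\|u\|\le R\}$. On $U$, the functional $f$ is $\alpha$-strongly convex with $L$-Lipschitz gradient, and

$$
\mathbb E\nabla F(u,\xi)=\nabla f(u),\qquad \mathbb E\|\nabla F(u,\xi)-\nabla f(u)\|^2\le\varrho^2 .
$$

**Assumption 2.2.** The solution $u^*$ is unique and $|u^*|_0\le s$. There is $\zeta\in\partial g(u^*)$ such that

$$
\langle\nabla f(u^*)+\zeta,u-u^*\rangle\ge0\quad\forall u\in U_{ad},\qquad \sigma_\zeta\le\beta-\gamma\ \text{ on }(s,V).
$$

For $\gamma=0$, such a $\zeta$ always exists because $g$ is continuous. The last assumption specifies the range of the parameters.

**Assumption 2.3.** We have $N\ge K\ge2$ and $k\ge2s>0$. In (S), $k\le|D|/8$. In (M), $s\ge2$ is an integer, $k$ is an even integer, and

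$$
k\ge C_0\ln^2K,\qquad V\ge C_0(k+K^6),
$$

where $C_0$ is a sufficiently large absolute constant.

The following lemma contains everything that the lower bound needs about the two settings. Put

$$
\theta=\frac1{1280(K+1)^{3/2}},\qquad \varphi=\frac{\Lambda}{80K\sqrt{K+1}} .
$$

**Lemma 2.4.** *Let Assumption 2.3 hold and let $n\in\{0,K\}$. There exist*

* *deterministic, mutually orthogonal closed subspaces $U_0,\dots,U_n,W$;*
* *deterministic vectors $o,\bar\zeta\in W$ with $\frac12\sqrt{s/k}\le\|o\|\le1$;*
* *independent, finitely valued random elements $a_0,(a_1,b_1),\dots,(a_n,b_n),e$, consisting of unit vectors with $a_i,b_i\in U_i$, $a_i\perp b_i$, $e\in W$ and $e\perp o$;*

*with the following properties.*

*(a) For every fixed $x\in U$ and every $w$ among the $a_i,b_i$,*

$$
\mathbb P\big(|\langle x,w\rangle|>\theta\|x\|\big)\le\frac1{32K^2},\qquad
\mathbb P\Big(|\langle x,e\rangle|>\frac{\|o\|\|x\|}{10}\Big)\le\frac1{8(K+2)} .
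$$

*(b) If $t>0$ and $|z|_0\le k$, then $\|P_Wz-to\|\ge t\|o\|/\sqrt2$.*

*(c) Let $h_0,\dots,h_n,t>0$ and $|\kappa_i|\le\Lambda/(4\sqrt K)$. Then $u=\sum_{i=0}^nh_ia_i+t(o+e)$ has size at most $s$. There are $\varphi_i\in[0,\varphi]$ and $\Gamma\in[0,\gamma\sqrt s]$, not depending on the $\kappa_i$, such that*

$$
\zeta=\sum_{i=0}^n\varphi_ia_i+\sum_{i=1}^n\kappa_ib_i+\bar\zeta+\Gamma e
$$

*belongs to $\partial g(u)$ and satisfies $\sigma_\zeta\le\beta-\gamma$ on $(s,V)$.*

*Proof.* We first construct $W$, $o$ and $e$.

In (S), set $q=\lceil4k/s\rceil$ and $Q=2k$. Choose $D'\subset D$ of measure $Q$, and let $W=L^2(D')$ and $I=\mathbf 1_{D'}$. Divide $D'$ into $J'$ blocks of equal measure, and each block into $q$ cells of equal measure. Select one cell per block, uniformly and independently. Let $\Pi$ be the indicator of the union of the selected cells.

In (M), set $q=\lceil2k/(s-1)\rceil$ and $Q=(s-1)q\in[2k,3k]$. Let $W$ consist of the matrices supported in a fixed $Q\times Q$ diagonal block, and let $I$ be the identity of that block. Let

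$$
\Pi=\bigoplus_{l=1}^{s-1}q^{-1}\epsilon_l\epsilon_l^\top ,
$$

where the $\epsilon_l$ are independent and uniform in $\{\pm1\}^q$. This is an orthogonal projector of rank $s-1$.

In both settings $|\Pi|_0=Q/q$ and $1\le q-1\le4k/s$. Define

$$
o=\frac{I}{\sqrt{Q(q-1)}},\qquad e=\frac{q\Pi-I}{\sqrt{Q(q-1)}},\qquad\text{so that}\qquad o+e=\frac{q\Pi}{\sqrt{Q(q-1)}} . \tag{2.1}
$$

Then $\|e\|=1$, $e\perp o$ and $\|o\|=(q-1)^{-1/2}$. If $|z|_0\le k$, then $|P_Wz|_0\le Q/2$, and best approximation gives (b). Furthermore,

$$
(\beta-\gamma)I+\gamma\Pi=\bar\zeta+\Gamma e,\qquad
\bar\zeta=\Big(\beta-\gamma+\frac\gamma q\Big)I,\qquad
\Gamma=\frac{\gamma\sqrt{Q(q-1)}}q\le\gamma\sqrt s . \tag{2.2}
$$

We next prove the second bound in (a). In (S), the restrictions of $e$ to the blocks are independent and centered, with squared norm $1/J'$. Hence $\mathbb E\langle x,e\rangle^2\le\|x\|^2/J'$, and Chebyshev's inequality suffices for large $J'$.

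In (M), $Y=\langle x,e\rangle$ is a polynomial of degree two in independent signs, and $\mathbb EY^2\le2\|o\|^2\|x\|^2/Q$. Bonami's inequality [12, Chapter 9] states that such a polynomial satisfies $\|Y\|_{L^p}\le(p-1)\|Y\|_{L^2}$ for $p\ge2$. Take $p=\ln(8(K+2))$. By Markov's inequality, the probability in question is at most $(10p/\sqrt k)^p$. This is at most $\exp(-p)$ because $k\ge C_0\ln^2K$.

It remains to construct the $a_i,b_i$. Let $J=\lceil32K^2/\theta^2\rceil=O(K^5)$.

In (S), choose disjoint subsets $A_0,\dots,A_n,B_1,\dots,B_n$ of $D\setminus D'$. Take $|B_i|=|D|/(2K)$, and take the $A_i$ of positive measure so small that $\sum|A_i|\le s/2$ and $\beta\sqrt{|A_i|}\le\varphi$. Divide each set into $J$ cells of equal measure. Let $a_i$ be the normalized indicator of a uniformly chosen cell of $A_i$. Let $b_i$ take the values $\pm|B_i|^{-1/2}$ on the cells of $B_i$, with independent uniform signs. Put $U_i=L^2(A_i\cup B_i)$, where $B_0=\emptyset$, and $\varphi_i=\beta\sqrt{|A_i|/J}$.

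The function $u$ in (c) is then nonnegative and has size at most $s/2+Q/q\le s$. We have $|\kappa_ib_i|\le\beta/2\le\beta-\gamma$ pointwise. Together with (2.2), this shows that $\zeta=\beta$ where $u>0$ and $|\zeta|\le\beta-\gamma$ elsewhere. This proves (c).

In (M), reserve a further diagonal block of order $(n+1)J$, and divide its rows into $n+1$ groups of $J$. Let $a_i$ have a single entry $1$, in the first column of this block and in a uniformly chosen row of group $i$. Give each $b_i$ its own diagonal block of order $\lfloor V/(2K)\rfloor\ge\max\{J,V/(4K)\}$, and let $b_i$ be a normalized diagonal matrix of independent uniform signs. All blocks fit by Assumption 2.3. Let $U_i$ be the span of the possible values of $a_i$ and $b_i$.

The matrix $X=\sum h_ia_i$ has rank one, so $u$ has rank $s$. Put $\varphi_i=\beta h_i/\|X\|$. Then $\varphi_i\le\beta\le\varphi$ since $V\ge C_0K^6$. The block diagonal matrix $\zeta$ has $s$ singular values equal to $\beta$, with the singular vectors of $u$. Its other singular values are at most $\beta-\gamma$. This proves (c).

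In both settings, $\mathbb E\langle x,w\rangle^2\le\|x\|^2/J$ for $w=a_i$ and $w=b_i$. This gives the first bound in (a). ∎

### 2.2. Lower bound

**Theorem 2.5.** *Let Assumption 2.3 hold. For every algorithm there is a problem in $\mathcal P$ on which, with probability at least $3/4$, the output satisfies both implications*

$$
u\in U_{ad}\ \Longrightarrow\ \Psi(u)-\Psi(u^*)\ge10^{-6}\Delta\delta, \tag{2.3}
$$

$$
|z|_0\le k\ \Longrightarrow\ \operatorname{dist}(z,U_{ad})\ge10^{-6}\frac{\delta}{\sqrt k}\min\Big\{\sqrt s,\frac\Delta\gamma\Big\}. \tag{2.4}
$$

*In particular, the left inequality in (1.4) holds.*

*Proof.* If $\alpha=0$, replace it by $\min\{L,\Delta/R\}$. This leaves $\delta$ unchanged and shrinks $\mathcal P$. We may therefore assume $\alpha>0$. Note that $\alpha\delta\le\Delta$. We distinguish two cases.

* Case I: $\Lambda/K\ge\varrho/\sqrt N$. Set $n=K$.
* Case II: $\Lambda/K<\varrho/\sqrt N$. Set $n=0$.

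*Step 1: a random problem.* Take the objects of Lemma 2.4, put $b_0=0$, and define

$$
\mu_0=\frac{\Delta\sqrt{n+1}}{20},\qquad h=\frac{\delta}{160\sqrt{n+1}},\qquad \tau=\frac h{n+1},
$$

$$
t=10^{-5}\delta\min\Big\{1,\frac{\Delta}{\gamma\sqrt s}\Big\},\qquad r=\frac{t\|o\|}4,\qquad \tau'=\frac{r^2}{2t}=\frac{r\|o\|}8 .
$$

Write $v(u)=P_Wu-to$, and let $v^\perp(u)$ be its component orthogonal to $e$. Observe that $\langle e,v(u)\rangle=\langle e,u\rangle$. The tube is

$$
\mathcal T=\big\{u:\ \|v(u)\|^2-(\langle e,u\rangle-\tau')_+^2\le r^2\big\}. \tag{2.5}
$$

The scalar function $x\mapsto x^2-(x-\tau')_+^2$ is convex and nonnegative. Hence $\mathcal T$ is closed and convex, and

$$
\|v^\perp(u)\|\le r\qquad\forall u\in\mathcal T. \tag{2.6}
$$

Define the links of the chain by

$$
w_i=a_{i-1}-b_{i-1}-a_i-b_i\quad(1\le i\le n),\qquad w_{n+1}=a_n-b_n-\frac h{2t}e .
$$

Let $U_{ad}$ consist of all $u\in\mathcal T$ with

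$$
\|u\|\le\delta,\qquad \langle w_i,u\rangle\le\tau\ \ (1\le i\le n),\qquad \langle w_{n+1},u\rangle\le\frac h2,\qquad \langle e,u\rangle\le t .
$$

Finally, put

$$
F(u,\xi)=\frac\alpha2\|u\|^2-\langle\xi\mu_0a_0+\alpha to+\bar\zeta,\ u\rangle .
$$

In Case I, $\xi=1$. In Case II, $\xi=16N$ with probability $1/(16N)$, and $\xi=0$ otherwise. In both cases $\mathbb E\xi=1$. In Case II we have $\Delta\le2\varrho/\sqrt N$, so the gradient variance is at most $16N\mu_0^2\le\varrho^2$.

*Step 2: the solution.* Let $h_i=h+(n-i)\tau\in[h,2h]$ and

$$
u^*=\sum_{i=0}^nh_ia_i+t(o+e).
$$

All the linear constraints hold with equality at $u^*$. Also $\|u^*\|^2\le4(n+1)h^2+2t^2<\delta^2$, and $u^*\in\mathcal T$ because $t^2-(t-\tau')^2\le2t\tau'=r^2$. Thus $u^*\in U_{ad}$.

With $\varphi_i$ and $\Gamma$ from Lemma 2.4(c), define

$$
\mu_{i+1}=\mu_i-\alpha h_i-\varphi_i\ \ (0\le i\le n),\qquad
\kappa_i=\mu_i+\mu_{i+1}\ \ (1\le i\le n),\qquad
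\nu=\frac{\mu_{n+1}h}{2t}-\alpha t-\Gamma .
$$

Both $\sum\alpha h_i$ and $\sum\varphi_i$ are at most $\mu_0/4$, so every $\mu_i$ lies in $[\mu_0/2,\mu_0]$. The $\kappa_i$ occur only in Case I. There $\Delta\le2\Lambda/K$, and hence $0\le\kappa_i\le2\mu_0\le\Lambda/(4\sqrt K)$. Since $\mu_0h=\Delta\delta/3200$,

$$
\nu t\ge\frac{\mu_0h}4-\alpha t^2-\gamma\sqrt s\,t\ge\Big(\frac1{12800}-10^{-10}-10^{-5}\Big)\Delta\delta\ge6\cdot10^{-5}\Delta\delta . \tag{2.7}
$$

Let $\zeta\in\partial g(u^*)$ be given by Lemma 2.4(c). Comparing the coefficients of $a_i$, $b_i$ and $e$ yields

$$
\nabla f(u^*)+\zeta+\sum_{i=1}^{n+1}\mu_iw_i+\nu e=0 .
$$

Consequently, for every $u\in U_{ad}$,

$$
\Psi(u)-\Psi(u^*)\ge\langle\nabla f(u^*)+\zeta,u-u^*\rangle\ge\nu\,(t-\langle e,u\rangle)\ge0 . \tag{2.8}
$$

So $u^*$ is a solution, and it is unique by strong convexity. Every realization of the problem belongs to $\mathcal P$.

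*Step 3: an auxiliary run.* We may assume that exactly $K$ projections are requested. Define

$$
\mathcal C_j=\big\{u:\ \|u\|\le\delta,\ \ \|v(u)\|\le r,\ \ \langle w_i,u\rangle\le\tau\ \text{ for }1\le i\le\min\{j,n\}\big\}.
$$

These sets contain $to$. Run the algorithm with the same seed, but answer its $j$th projection query $x_j$ by $y_j=P_{\mathcal C_j}x_j$. Answer gradient queries with $\xi=1$ in Case I and with $\xi=0$ in Case II. Denote the output of this run by $(u,z)$.

The whole run is independent of $e$. In Case I, $x_j$ depends only on the seed and the pairs $(a_i,b_i)$ with $i<j$, and $y_j$ depends only on the seed and the pairs with $i\le j$. In Case II, the run depends only on the seed.

Let $\mathcal G$ be the event on which all of the following hold.

1. For all $j$, $|\langle w,y_j\rangle|\le\theta\delta$. Here $w$ ranges over the $a_i,b_i$ with $i>j$ in Case I, and $w=a_0$ in Case II.
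2. In Case I, $|\langle w,x_j\rangle|\le\theta\|P_{U_j}x_j\|$ for all $j$ and $w\in\{a_j,b_j\}$.
3. $|\langle e,y\rangle|\le\|o\|\|v(y)\|/10$ for $y\in\{y_1,\dots,y_K,u,z\}$.
4. In Case II, all $N$ samples of the true oracle are zero.

Items 1 and 2 comprise at most $2K^2$ conditions. By independence, Lemma 2.4(a) and a union bound,

$$
\mathbb P(\mathcal G)\ge1-\tfrac1{16}-\tfrac18-\tfrac1{16}=\tfrac34 .
$$

*Step 4: on $\mathcal G$, the auxiliary run is the true run.* In Case I we first show that

$$
|\langle a_j-b_j,y_j\rangle|\le3\theta\delta. \tag{2.9}
$$

Put $x=P_{U_j}x_j$. Consider the reflection that equals $-\mathrm{Id}$ on $U_j\ominus\operatorname{span}\{x,a_j+b_j\}$ and $\mathrm{Id}$ on the orthogonal complement of that space. It fixes $x_j$ and preserves $\mathcal C_j$, so it fixes $y_j$. Therefore

$$
P_{U_j}y_j=c_1x'+c_2(a_j+b_j)
$$

for some scalars $c_1,c_2$, where $x'$ is the component of $x$ orthogonal to $a_j+b_j$. Item 2 gives $\|x'\|^2\ge(1-2\theta^2)\|x\|^2$. Since $a_j-b_j\perp a_j+b_j$,

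$$
|\langle a_j-b_j,y_j\rangle|=|c_1|\,|\langle a_j-b_j,x\rangle|\le2\theta|c_1|\|x\|\le3\theta\|c_1x'\|\le3\theta\|y_j\| .
$$

This proves (2.9), with no restriction on the norm of the query.

Now use $\theta\delta\le\tau/8\le h/8$. In either case, items 1 and 3 and, in Case I, (2.9) imply

$$
|\langle e,y_j\rangle|\le\frac{r\|o\|}{10}<\tau'<t,\qquad
\langle w_i,y_j\rangle\le5\theta\delta<\tau\quad(j<i\le n),
$$

$$
\langle w_{n+1},y_j\rangle\le\frac{3h}8+\frac h{80}<\frac h2 .
$$

Thus every linear constraint omitted from $\mathcal C_j$ is strict at $y_j$, and the positive part in (2.5) vanishes near $y_j$. The sets $U_{ad}$ and $\mathcal C_j$ therefore coincide in a neighborhood of $y_j$. So $y_j$ locally minimizes the distance to $x_j$ over $U_{ad}$, and convexity gives $y_j=P_{U_{ad}}x_j$.

The gradient answers also agree with the true ones, by item 4 in Case II. By induction over the queries, the two runs coincide on $\mathcal G$.

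*Step 5: the output.* On $\mathcal G$, item 3 gives

$$
\|v^\perp(y)\|\ge0.99\,\|v(y)\|\ge|\langle e,y\rangle|\qquad\text{for }y\in\{u,z\}.
$$

If $u\in U_{ad}$, then (2.6) yields $\langle e,u\rangle\le r\le t/4$. Now (2.7) and (2.8) prove (2.3).

If $|z|_0\le k$, then Lemma 2.4(b) gives $\|v(z)\|\ge2\sqrt2\,r$, and so $\|v^\perp(z)\|\ge2r$. The map $v^\perp$ is $1$-Lipschitz, and (2.6) yields

$$
\operatorname{dist}(z,U_{ad})\ge\operatorname{dist}(z,\mathcal T)\ge r\ge\frac t8\sqrt{\frac sk}. \tag{2.10}
$$

This proves (2.4).

By averaging, some fixed realization of the problem gives $\mathcal G$ conditional probability at least $3/4$. The last assertion of the theorem follows from (1.2). ∎

**Remark 2.6.** The hard functional $f$ is a quadratic with condition number one, and in Case I the gradients are exact. The proof is unchanged if each sampled functional $F(\cdot,\xi)$ is disclosed in full.

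### 2.3. Upper bound

We use an accelerated linearized ADMM of the type studied in [13, 18]. It will also be applied with a modified penalty $\tilde g$, for which $u^*$ need not be optimal, so we include the analysis.

**Algorithm 1.** The input is a continuous convex functional $\tilde g$. Set $T=\lfloor K/2\rfloor$, $m=\lfloor N/K\rfloor$, and

$$
(\rho,B)=\begin{cases}(\alpha/8,\ 2L+\alpha),&\delta<R,\\ (\Delta/R,\ 2L+2T^2\Delta/R),&\delta=R.\end{cases}
$$

Put $A_j=j(j+1)/2$, $B_j=B+\alpha A_j$ and $\eta_j=B_{j-1}/j-\rho j$. Start from $u_0=z_0=v_0=\lambda_0=0$. For $j=1,\dots,T$, let $G_j$ be the average of $m$ stochastic gradients at $x_j=(A_{j-1}u_{j-1}+jv_{j-1})/A_j$, and compute

$$
\begin{aligned}
p_j&=\arg\min_{z\in U}\Big\{\tilde g(z)+\langle\lambda_{j-1},z\rangle+\tfrac{\rho j}2\|z-v_{j-1}\|^2\Big\},\\
v_j&=\arg\min_{u\in U_{ad}}\Big\{\langle G_j-\lambda_{j-1},u\rangle+\tfrac\alpha2\|u-x_j\|^2+\tfrac{\rho j}2\|u-p_j\|^2+\tfrac{\eta_j}2\|u-v_{j-1}\|^2\Big\},\\
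\lambda_j&=\lambda_{j-1}-\rho j(v_j-p_j),\\
u_j&=(A_{j-1}u_{j-1}+jv_j)/A_j,\qquad z_j=(A_{j-1}z_{j-1}+jp_j)/A_j .
\end{aligned}
$$

Return $(u_T,z_T)$.

Each $v_j$ requires one projection. A run therefore uses at most $K/2$ projections and $N/2$ samples, and $u_T\in U_{ad}$. Write $\chi=(1+LR/\Lambda)^2$.

**Lemma 2.7.** *For every problem in $\mathcal P$ and $N\ge K\ge2$, Algorithm 1 satisfies*

$$
\mathbb E\big[f(u_T)+\tilde g(z_T)-f(u^*)-\tilde g(u^*)+2\Lambda\|u_T-z_T\|\big]\le C\chi\Delta\delta .
$$

*Proof.* Both parameter choices give $B_{j-1}\ge2\rho j^2+2L$ for $j\le T$. Equivalently,

$$
j\eta_j/2-L\ge\rho j^2/2. \tag{2.11}
$$

Put $d_j=v_j-v_{j-1}$, $r_j=v_j-p_j$ and $\varepsilon_j=\nabla f(x_j)-G_j$. Testing the optimality conditions of the two subproblems with $u^*$ and adding them gives

$$
\begin{aligned}
&\tilde g(p_j)-\tilde g(u^*)+\langle G_j+\alpha(v_j-x_j),v_j-u^*\rangle\\
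&\qquad\le\langle\lambda_j,r_j\rangle+\rho j\langle d_j,r_j\rangle+(\rho j+\eta_j)\langle d_j,u^*-v_j\rangle .
\end{aligned}
$$

Use the update of $\lambda_j$, the three-point identity and $2\langle d_j,r_j\rangle\le\|d_j\|^2+\|r_j\|^2$. For every $\lambda\in U$ we obtain

$$
\begin{aligned}
&j\big[\tilde g(p_j)-\tilde g(u^*)-\langle\lambda,r_j\rangle+\langle G_j+\alpha(v_j-x_j),v_j-u^*\rangle\big]\\
&\quad\le\frac{\|\lambda_{j-1}-\lambda\|^2-\|\lambda_j-\lambda\|^2}{2\rho}
+\frac{B_{j-1}}2\big(\|v_{j-1}-u^*\|^2-\|v_j-u^*\|^2\big)-\frac{j\eta_j}2\|d_j\|^2 .
\end{aligned}
\tag{2.12}
$$

Since $u_j-x_j=jd_j/A_j$, smoothness and strong convexity give

$$
\begin{aligned}
&A_jf(u_j)-A_{j-1}f(u_{j-1})-jf(u^*)\\
&\quad\le j\langle\nabla f(x_j),v_j-u^*\rangle-\tfrac{j\alpha}2\|x_j-u^*\|^2+L\|d_j\|^2\\
&\quad\le j\langle\nabla f(x_j)+\alpha(v_j-x_j),v_j-u^*\rangle-\tfrac{j\alpha}2\|v_j-u^*\|^2+L\|d_j\|^2 .
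\end{aligned}
\tag{2.13}
$$

Add (2.12) and (2.13). By (2.11), the terms $j\langle\varepsilon_j,d_j\rangle-(j\eta_j/2-L)\|d_j\|^2$ total at most $\|\varepsilon_j\|^2/(2\rho)$. Summing over $j$, with $B_j=B_{j-1}+j\alpha$ and the convexity of $\tilde g$, yields

$$
\begin{aligned}
&A_T\big[f(u_T)+\tilde g(z_T)-f(u^*)-\tilde g(u^*)-\langle\lambda,u_T-z_T\rangle\big]\\
&\qquad\le\frac{BR^2}2+\frac{\|\lambda\|^2+\sum_j\|\varepsilon_j\|^2}{2\rho}+\sum_jj\langle\varepsilon_j,v_{j-1}-u^*\rangle .
\end{aligned}
$$

Maximize pathwise over $\|\lambda\|\le2\Lambda$, and then take expectations. The last sum has mean zero, and $\mathbb E\|\varepsilon_j\|^2\le\varrho^2/m$. As $T\ge K/3$ and $Tm\ge N/6$, the expectation in the lemma is at most

$$
\frac{BR^2}{T^2}+\frac{36\Delta^2}\rho\le C\Big(\frac{LR^2}{K^2}+\Delta\delta\Big).
$$

Finally, $K^2\Delta\delta\ge\min\{\Lambda R,\Lambda^2/L\}$, so $LR^2/K^2\le\chi\Delta\delta$. ∎

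**Theorem 2.8.** *Let Assumption 2.3 hold. At most two runs of Algorithm 1, followed by the truncation $H_k$, give an algorithm with budget $k$ whose expected error is at most $C\chi\Phi$ on every problem in $\mathcal P$.*

*Proof.* For $z\in U$, put $S(z)=\|z-H_{k/2}z\|_1=\int_{k/2}^V\sigma_z$. Monotonicity gives $\sigma_z\le2S(z)/k$ on $(k,V)$, and so $\|z-H_kz\|^2\le2S(z)^2/k$. This is Stechkin's estimate. Since $g(H_kz)\le g(z)$, it follows that

$$
\operatorname{Err}(u,H_kz)\le\operatorname{Err}(u,z)+\omega S(z),\qquad \omega=2\Lambda\sqrt{2/k}. \tag{2.14}
$$

Run Algorithm 1 with $\tilde g=g$, and call the result $(\hat u,\hat z)$. By Lemma 2.7, $\mathbb E\operatorname{Err}(\hat u,\hat z)\le C\chi\Delta\delta$.

Suppose first that $\Delta/\gamma<\sqrt s$. Convexity of $f$, Assumption 2.2, $g(u^*)=\langle\zeta,u^*\rangle$ and $\|\zeta\|\le\Lambda$ give

$$
\operatorname{Err}(\hat u,\hat z)\ge g(\hat z)-\langle\zeta,\hat z\rangle\ge\int(\beta-\sigma_\zeta)\sigma_{\hat z}\ge\gamma S(\hat z).
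$$

By (2.14), the output $(\hat u,H_k\hat z)$ has expected error at most $C\chi(1+\omega/\gamma)\Delta\delta\le C\chi\Phi$.

Now suppose that $\Delta/\gamma\ge\sqrt s$. By (1.2), strong convexity and the boundedness of $U_{ad}$,

$$
\mathbb E\|\hat u-u^*\|\le\min\big\{2R,\sqrt{C\chi\Delta\delta/\alpha}\big\}\le C\chi\delta .
$$

In (S), let $P$ be multiplication by the indicator of $\{H_{k/2}\hat u\ne0\}$. In (M), let it be left multiplication by the orthogonal projector onto the range of $H_{k/2}\hat u$. Then $P$ is an orthogonal projection with $P\hat u=H_{k/2}\hat u$. Every $Pz$ has size at most $k/2$, so $S(z)\le\|z-Pz\|_1$. Moreover, $u^*-Pu^*$ has size at most $s$, and $s\le k/2$. Hence

$$
\|u^*-Pu^*\|_1\le\sqrt s\,\big(\|u^*-\hat u\|+\|\hat u-H_{k/2}\hat u\|\big)\le2\sqrt s\,\|\hat u-u^*\| .
$$

Run Algorithm 1 again, with fresh samples and $\tilde g(z)=g(z)+\omega\|z-Pz\|_1$. Call the result $(u,z)$. By (2.14) and Lemma 2.7, applied conditionally on the first run,

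$$
\mathbb E\operatorname{Err}(u,H_kz)\le C\chi\Delta\delta+\omega\,\mathbb E\|u^*-Pu^*\|_1\le C\chi\big(\Delta\delta+\Lambda\delta\sqrt{s/k}\big)=C\chi\Phi. \qquad∎
$$

Theorems 2.5 and 2.8 prove (1.4). In (S), all proximal steps above are weighted soft thresholdings. In (M), those of the second run need no oracle calls, but we do not claim a closed form for them.

## 3. Application to nonergodic rates and box constraints

### 3.1. Nonergodic rates

We specialize (1.4) to the sampling regime of [4].

**Corollary 3.1.** *Let Assumption 2.3 hold, let $\gamma=0$ and let $N\ge K^2$. Up to factors depending only on $\alpha,L,R,\Lambda,\varrho$, the minimax error over $\mathcal P$ with budget $k$ is*

$$
\frac1{K^2}+\frac1K\sqrt{\frac sk}\quad(\alpha>0),\qquad\qquad \frac1K+\sqrt{\frac sk}\quad(\alpha=0).
$$

*Moreover, suppose that an algorithm without a budget guarantees $\mathbb E\operatorname{Err}\le\varepsilon$ on $\mathcal P$. If*

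$$
k\le s\Big(\frac{10^{-6}\Lambda\delta}{4\varepsilon}\Big)^2, \tag{3.1}
$$

*then on some problem in $\mathcal P$ it returns $|z|_0>k$ with probability at least $1/2$.*

*Proof.* Here $\Delta\asymp K^{-1}$. Also $\delta\asymp K^{-1}$ if $\alpha>0$, and $\delta=R$ if $\alpha=0$. So the first claim follows from (1.4).

For the second, take the problem and the event of Theorem 2.5. On that event, $|z|_0\le k$ implies $\operatorname{Err}\ge4\varepsilon$, by (1.2), (2.4) and (3.1). By Markov's inequality, $\operatorname{Err}\ge4\varepsilon$ has probability at most $1/4$. ∎

For the rates $\varepsilon\asymp K^{-2}$ and $\varepsilon\asymp K^{-1}$ of [4], the right side of (3.1) has order $K^2s$ in both cases. In (S), any method with these rates must therefore return, on some problem, a support of measure at least of order $\min\{K^2s,|D|\}$, once $K$ is large. In (M), with $V$ a sufficiently large multiple of $K^6$, it must return rank at least of order $K^2$ on a problem whose solution has rank two. This also applies to methods that output a proximal point without averaging, such as that of [10].

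A positive margin restores the fast rate, at a cost that (1.4) identifies. For $\Delta\le\gamma\sqrt s$,

$$
\Phi=\Delta\delta\Big(1+\frac{\Lambda}{\gamma\sqrt k}\Big).
$$

For $\Delta\ge\gamma\sqrt s$, the margin does not improve the order of the worst-case error.

### 3.2. Box constraints

When $U_{ad}$ is a known box, projections carry no information and the proximal map of $g$ on $U_{ad}$ is explicit. Without a budget, accelerated stochastic approximation then attains an expected gap of order $\varrho^2/(\alpha N)+L\|u^*\|^2/N^2$ [8]. Placing the tube inside $f$ shows that a budget can multiply the leading term by a factor of order $(L/\alpha)(s/k)$.

**Theorem 3.2.** *In setting (S), let $U_{ad}=\{u:|u|\le u_{\max}\text{ a.e.}\}$. Assume $0<2s\le k\le|D|/8$, $0<2\alpha\le L$, $\varrho>0$ and $N\ge2$. Consider any algorithm that uses $N$ stochastic gradients and returns $z\in U_{ad}$ with $|z|_0\le k$. There is a problem on this box, satisfying Assumptions 2.1 and 2.2 with $R=u_{\max}\sqrt{|D|}$ and $\gamma=0$, for which*

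$$
\Psi(z)-\Psi(u^*)\ge2^{-12}\,\frac{Ls}{k}\min\Big\{s\,u_{\max}^2,\ \frac{\varrho^2}{\alpha^2N}\Big\}
$$

*with probability at least $3/4$.*

*Proof.* Take $W,o,e$ from Lemma 2.4 with $K=N$. Set

$$
t=\min\Big\{\frac{u_{\max}\sqrt s}2,\ \frac{\varrho}{4\alpha\sqrt N}\Big\},\qquad u^*=t(o+e),
$$

and define $r$, $\tau'$, $v$ and $\mathcal T$ from this $t$ as in the proof of Theorem 2.5. Then $u^*\in\mathcal T$ and $|u^*|_0\le s$. Since $8\le q\le9k/(2s)$, formula (2.1) gives $0\le u^*\le2t/\sqrt s\le u_{\max}$. With $\xi$ as in Case II, let

$$
F(u,\xi)=\frac\alpha2\|u-to\|^2-\xi\alpha t\langle e,u\rangle+\frac{L-\alpha}2\operatorname{dist}(u,\mathcal T)^2-\beta\int_Du .
$$

Its mean is $\alpha$-strongly convex with $L$-Lipschitz gradient, and the gradient variance is at most $16N\alpha^2t^2\le\varrho^2$. Moreover,

$$
\Psi(u)-\Psi(u^*)=\frac\alpha2\|u-u^*\|^2+\frac{L-\alpha}2\operatorname{dist}(u,\mathcal T)^2+\beta\int_D(|u|-u),
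$$

so $u^*$ is the unique solution.

For $\xi=0$, the gradient at $x$ is $\alpha(x-to)+(L-\alpha)(x-P_{\mathcal T}x)-\beta$. Form an auxiliary run that uses this formula with $P_{\mathcal T}$ replaced by the projection onto $\{\|v(u)\|\le r\}$. This run is independent of $e$.

With probability at least $3/4$, all true samples vanish and $|\langle e,y\rangle|\le\|o\|\|v(y)\|/10$ holds for the $N$ projected points $y$ and for $y=z$. On this event $\langle e,y\rangle<\tau'$ at each projected point, so the two runs agree as in Step 4. Step 5 then gives $\operatorname{dist}(z,\mathcal T)\ge(t/8)\sqrt{s/k}$. Hence $\Psi(z)-\Psi(u^*)\ge Lt^2s/(256k)$. Fixing a realization of $e$ by averaging completes the proof. ∎

## 4. Conclusions

Under Assumptions 2.1–2.3, we determined the minimax error of projection-based stochastic methods whose output must be sparse or of low rank. The bounds agree up to an absolute constant times $(1+LR/\Lambda)^2$. The exponents of [4] are optimal for unrestricted outputs. Without a margin, they can be retained under a budget only if $k$ is at least of order $K^2s$. For a budget proportional to $s$, the best worst-case rate is $1/K$ under strong convexity, and there is no uniform convergence under convexity alone. A reweighted and truncated stochastic ADMM attains the whole trade-off.

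These are worst-case statements for a given horizon, and the hard problems depend on $K$, $N$ and $k$. They are not elliptic control problems, whose smoothing properties may allow better results. We have not proved a matching upper bound for Theorem 3.2.
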